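# Two-stage designs outperform all regular fixed designs for curves with a bounded derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve on an interval is observed with independent Gaussian errors of known, constant variance. Its $s$th derivative, for an integer $s\ge1$, is bounded by a known, positive, continuous envelope. Sequential design cannot improve the rate at which the minimax mean integrated squared error converges. We show that it does reduce the risk at first order, relative to every regular fixed design. These are the designs that follow, at the scale of the bandwidth, a non-random density bounded away from zero and infinity. For any given bounds on the density, a randomized two-stage design beats all such designs, whatever estimator they use, by a constant factor. In particular, neither the equispaced design nor the two-ninths power design of local linear smoothing is asymptotically minimax. The proof shows that, if there were no gain, the marginal value of an observation could not depend on the data, and that this is incompatible with the form of a least favourable curve. The size of the gain is not determined, and irregular non-sequential designs are not covered.

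*Keywords:* active learning; Hölder class; least favourable prior; minimax risk; optimal design; sequential design

## 1. Introduction

Classical design theory looks for an optimal design measure (Kiefer 1959). In nonlinear problems that measure depends on the unknown parameter (Chernoff 1953), and the purpose of experimenting sequentially is to learn it. Work on curve estimation has followed the same plan; see Müller (1984), Cheng *et al.* (1998) and Panknin *et al.* (2021). Cheng *et al.* showed that the best design density for local linear estimation of $g$ is proportional to $|g''|^{2/9}$. They constructed a sequential rule that learns a truncated version of this density, and took the best density as their standard of efficiency.

In their Remark 2.3 they also pointed out a gap in the theory. Minimax results such as those of Fan (1993) concern fixed design densities bounded away from zero and infinity, and say nothing about sequential designs. Can a sequential design break through those bounds?

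For classes of homogeneous smoothness the known answers are negative. Castro *et al.* (2005) proved that the minimax rate over a Hölder ball cannot be improved, and Bull (2013) obtained a counterpart for uniform loss. Over Sobolev ellipsoids even the exact constant is attained by a fixed design (Golubev 1992; Efromovich 2008). The gains established by Castro *et al.* and by Bull require jumps, or other detectable concentrations of roughness. Tao (2026) studies the minimax value of feedback in a finite parametric experiment. To our knowledge, no first-order comparison has been made for curves with a bounded derivative.

We shall show that for this class the answer is positive. Even when the bound on the derivative is known at every point, no regular design density gives the efficiency bound. Section 2 describes the design and states the result. Section 3 contains two lemmas, and Sections 4 and 5 give the proofs.

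Observations follow the model
$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i\in\mathscr I=[0,1],\tag{1.1}$$
with independent $N(0,\sigma^2)$ errors and known $\sigma>0$. Fix an integer $s\ge1$ and a positive continuous function $L$. Let $\mathscr C$ be the class of $g$ such that $g^{(s-1)}$ is absolutely continuous and $|g^{(s)}|\le L$ almost everywhere. Put
$$M_n=\sup_{g\in\mathscr C}E\int_{\mathscr I}(\hat g-g)^2,\qquad \alpha=\frac{2s}{2s+1},\qquad \beta=\frac{2s}{4s+1},\qquad A=\int_{\mathscr I}L^{2/(4s+1)}.$$

A *two-stage design* observes one batch of points and then chooses a second batch. It may randomize, and it never uses more than $n$ points.

A sequence of non-sequential $n$-point designs is *$\eta$-regular* if there are non-random histogram densities $p_n$ with the following properties.

- The cells of $p_n$ have equal width, of order $o(n^{-1/(2s+1)})$.
- We have $\eta\le p_n\le\eta^{-1}$.
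- With probability tending to 1, every cell contains at most $1+o(1)$ times the number of points that $np_n$ assigns to it.

Examples are quantile designs and independent samples from densities between $\eta$ and $\eta^{-1}$. The densities may vary arbitrarily with $n$.

## 2. A two-stage design and its properties

### 2.1. Construction of the design

The design is assembled from solutions of a rescaled problem, in the spirit of Donoho and Low (1992).

*The rescaled problem.* A *block* is a bounded interval $B$ with integer endpoints, and $\|\cdot\|_B$ is the norm of $L^2(B)$. Let $\mathscr G(B)$ be the class of curves on $B$ with $|g^{(s)}|\le1$. Let $\mathscr G_0(B)$ be the subclass whose derivatives of orders $0,\dots,s-1$ vanish at both ends. Write $\mathscr P$ for the polynomials of degree less than $s$.

An *observation of intensity* $f\geq0$ is a process
$$dZ=fg\,dx+f^{1/2}\,dW,$$
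where $W$ is a Brownian motion. Its *cost* is $\int f$. Independent observations of intensities $f$ and $f'$ are together equivalent to one of intensity $f+f'$.

For $0<\rho\le\frac12$, let $\mathscr F$ be the set of intensities on the line with $2\rho\le f\le\rho^{-1}$. It is compact in the weak* topology. Let $R(f,B)$ be the minimax value of $E\|\hat g-g\|_B^2$ over $\mathscr G_0(B)$, for an observation of intensity $f$. Define
$$c=c(\rho)=\sup_B\,|B|^{-1}\inf_{f\in\mathscr F}\Big\{R(f,B)+\int_Bf\Big\}.\tag{2.1}$$
This lies between two positive constants depending only on $s$. For the upper bound, take $f=1$ and fit polynomials on unit intervals. For the lower bound, take $B=[0,1]$, where either the cost exceeds 1 or a two-point argument applies.

*Rules.* A *rule* on $B$ takes an observation of possibly random intensity $f_1$, then one of intensity $f_2$ chosen in the light of the first, and returns an estimator $\hat g$. Auxiliary randomization is allowed. We require $f_1$ to be bounded away from zero, and $f_1+f_2$ to be bounded, by non-random constants. We also require *equivariance*: adding $p\in\mathscr P$ to the curve leaves $f_2$ unchanged and adds $p$ to $\hat g$. Put
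$$r(g)=E\Big\{\|\hat g-g\|_B^2+\int_B(f_1+f_2)\Big\},\qquad c_*=\inf_{B,\ \text{rules}}\ |B|^{-1}\sup_{g\in\mathscr G(B)}r(g).\tag{2.2}$$

A rule is *clipped* by projecting $\hat g$ onto a large ball of $L^2(B)$, centred at the least-squares fit from $\mathscr P$ to the first observation. The error of that fit has moments bounded uniformly in $g$. Hence clipping raises $r$ by an arbitrarily small amount, uniformly in $g$, and makes all moments of the loss bounded.

*Rescaling.* On an interval where the envelope is constant, write $g(x_0+hx)=Lh^sg_1(x)$, with
$$h=(\lambda\sigma^2/L^4)^{1/(4s+1)},\qquad \tau=L^2h^{2s}/\sigma^2.\tag{2.3}$$
Here $\lambda$ is a price per observation. Each observation from (1.1) carries precision $\tau$ about $g_1$, and $\lambda=L^2h^{2s+1}\tau$. Thus squared error plus $\lambda$ times the number of observations equals $L^2h^{2s+1}$ times squared error plus cost in the rescaled problem. One unit of either quantity per unit of rescaled length adds up, over $\mathscr I$, to
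$$\int_{\mathscr I}L^2h^{2s}=A(\lambda\sigma^2)^\beta.\tag{2.4}$$

*The design.* Choose a rule that nearly attains $c_*$, and split $\mathscr I$ into a short interval $\mathscr I_1$ and its complement $\mathscr I_2$.

(a) Tile $\mathscr I_1$ with rescaled blocks, and take the first observation of the rule on each.

(b) Compute the second observations that the rule requests. This determines the total number $n_1$ of points used in $\mathscr I_1$. Take those observations and, in the same batch, spend the remaining $n-n_1$ points on a one-stage rule in $\mathscr I_2$.

Section 5 supplies the tuning and the conversion of intensities into design points.

### 2.2. Motivation for the design

This subsection is heuristic. Give $g$ a least favourable prior, and let $\Sigma(x,y)$ be the posterior covariance function. A small additional observation at $y$ reduces the integrated posterior variance at the rate
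$$\phi(y)=\int\Sigma(y,x)^2\,dx.$$
Suppose that a fixed design were optimal among two-stage designs. Then $\phi$ could never exceed the price of an observation, since otherwise it would pay to sample again at $y$. Nor could it be smaller on average, since otherwise it would pay to sample less. So $\phi$ would equal the price *for almost all data*. This is a random version of the equivalence theorem of Kiefer and Wolfowitz (1960).

For a Gaussian prior $\Sigma$ does not depend on the data, which accounts for the negative results on ellipsoids. Under a pointwise bound, however, least favourable priors tend to sit on extreme points; compare Casella and Strawderman (1981) and Donoho *et al.* (1990). Here they will satisfy $g^{(s)}=\pm1$. Varying the evidence about a single sign makes $\phi$ a polynomial of degree four in the posterior probability of that sign, and such a polynomial is not constant.

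The main obstacle is that data near $y$ may influence the estimate arbitrarily far away. Most of Section 4 is devoted to controlling that influence.

### 2.3. Properties of the design

**Theorem 2.1.** *Assume model (1.1), with $s\ge1$ an integer and $L$ positive and continuous, and let $0<\eta\le1$. There are constants $\kappa,\delta>0$, depending only on $s$, $\eta$ and $\max L/\min L$, with the following properties.*

(i) *For every $\eta$-regular sequence of designs and every sequence of estimators,*
$$\liminf_{n\to\infty}\,(n/\sigma^2)^\alpha M_n\ge\kappa A^{1+\alpha}.$$

(ii) *There are randomized two-stage designs, and estimators, for which*
$$\limsup_{n\to\infty}\,(n/\sigma^2)^\alpha M_n\le(1-\delta)\kappa A^{1+\alpha}.$$

The theorem rests on a strict inequality between the constants in (2.1) and (2.2).

**Proposition 2.2.** *For every integer $s\ge1$ and every $\rho\in(0,\frac12]$, we have $c_*<c(\rho)$.*

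**Remark 2.1** *The two-ninths law.* When $s=2$ we have $A^{1+\alpha}=(\int L^{2/9})^{9/5}$. This is the functional of Cheng *et al.* (1998), with $L$ in place of $|g''|$. The design with density proportional to $L^{2/9}$ is regular. It is therefore beaten by a two-stage design, even when it is used with its best nonlinear estimator. For constant $L$ the same holds for the equispaced design, for every $s$.

**Remark 2.2** *Other classes.* The curves used to prove (i) tend uniformly to zero, together with their derivatives of order less than $s$. The theorem is therefore unchanged if fixed bounds on those quantities are added to the definition of $\mathscr C$. Subtracting a known function extends it to classes $L_1\le g^{(s)}\le L_2$, with $L_1<L_2$ continuous. Examples are increasing Lipschitz curves and convex curves with bounded second derivative.

**Remark 2.3** *What is not proved.* The argument is by contradiction. It gives neither a value for $\delta$ nor an explicit rule. It also does not exclude similar gains from non-sequential designs that are not regular, such as those that cluster, or fluctuate randomly, at the scale of the bandwidth. Thus either feedback improves on all non-sequential designs, or no regular design is asymptotically best even among non-sequential ones. We do not decide between these alternatives.

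## 3. Auxiliary results

Below, $C$ denotes constants that do not depend on $\ell$, and *stationary* refers to integer shifts. The first lemma provides a nearly optimal estimator that uses only local data.

**Lemma 3.1.** *There is a stationary random element $f$ of $\mathscr F$ with the following property. Put $b=E\int_0^1f$ and $\mu=c-b$. For each integer $\ell\ge5$, let $B=[0,\ell]$. Let $Z$ be an observation of intensity $f$ on $B$, and $V$ an independent observation of intensity $C\log\ell$ on $[0,2]\cup[\ell-2,\ell]$. Then there is an equivariant randomized estimator $\hat g$, based on $(f,Z,V)$, such that*
$$E\|\hat g-g\|_B^2\le\mu\ell+C\qquad\text{for all }g\in\mathscr G(B).\tag{3.1}$$
*The bound persists if the true curve is $g+w\in\mathscr G(B)$, where $w$ vanishes outside $[2,\ell-2]$ and may depend on $f$ and on independent randomization. Whatever the value of $Z$, we have $\|\hat g-g\|_B\le C\ell^{s+1/2}\zeta$, where $\zeta$ depends only on the noise in $V$ and has moments bounded uniformly in $\ell$.*

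*Proof.* By the minimax theorem, $R(f,B)$ is the supremum of the Bayes risks of finitely supported priors. Each of these depends continuously on finitely many integrals $\int fg_ig_j$, so $R(\cdot,B)$ is lower semicontinuous. Product priors show that $R(f,\cdot)$ is superadditive over non-overlapping blocks.

Choose $f_N\in\mathscr F$ with $R(f_N,[0,N])+\int_0^Nf_N\le cN+1$. Summing over the $\ell$ positions of a grid of blocks of length $\ell$ gives
$$\sum_{j=0}^{N-\ell}\Big\{R(f_N,[j,j+\ell])+\int_j^{j+\ell}f_N\Big\}\le\ell(cN+1).$$
Let $f$ be a subsequential limit in distribution of $f_N(j+\cdot)$, with $j$ uniform on $\{0,\dots,N-1\}$. Then $f$ is stationary, and $ER(f,[0,\ell])\le\mu\ell$ for every $\ell$.

Next let $\mathscr G_J\subset\mathscr G(B)$ consist of the curves whose derivatives of order less than $s$ take prescribed values $J$ at the two ends. Let $R_J(f)$ be the minimax risk over this class, taken to be zero if the class is empty.

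The Prouhet–Thue–Morse signs $\epsilon_0,\dots,\epsilon_{2^s-1}$ satisfy $\sum\epsilon_ip(i)=0$ for all $p\in\mathscr P$. For $g_i\in\mathscr G_J$, the moments $\int x^kg_i^{(s)}$ with $k<s$ are determined by $J$. Hence $\sum\epsilon_ig_i^{(s)}(\cdot-i\ell)$ has $s$ vanishing moments, and is the $s$th derivative of a member of $\mathscr G_0([0,2^s\ell])$. On the $i$th block that member differs from $\epsilon_ig_i(\cdot-i\ell)$ by a polynomial determined by $J$. Product priors and stationarity now give
$$ER_J(f)\le2^{-s}ER(f,[0,2^s\ell])\le\mu\ell.\tag{3.2}$$

It remains to reduce the problem to one with known $J$. Take smooth functions $\chi_1,\chi_2:[0,2]\to[0,1]$ such that $\chi_1=0$ on $[0,1]$, $\chi_1=1$ near 2, $\chi_2=0$ near 0, and $\chi_2=1$ on $[\frac12,2]$. Let $\Gamma g$ be the function on $[0,2]$ that agrees with $g$ near 2 and has $s$th derivative $\chi_1g^{(s)}$.

Integration by parts in Taylor's formula shows that $\Gamma$ is multiplication by $\chi_1$ plus an integral operator with bounded kernel. So $\Gamma$ is bounded on $L^2[0,2]$. It fixes $\mathscr P$, and on $[0,1]$ the function $\Gamma g$ equals some $p_-\in\mathscr P$.

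Split $V$ into two independent observations of equal intensity. Applying the bounded map $g\mapsto p_-$ to the first gives an equivariant estimator $\hat p_-$ with centred Gaussian error. Define
$$\tilde g=\hat p_-+\chi_2(\Gamma g-\hat p_-)\quad\text{on }[0,2].$$
Proceed symmetrically at the other end, and round the resulting $\hat p_+$ so that $\hat p_+-\hat p_-$ lies in a fine lattice of $\mathscr P$, in a basis centred at that end. Put $\tilde g=g$ on $[2,\ell-2]$.

If the constant in the intensity of $V$ is large enough, then $|\tilde g^{(s)}|\le1$ outside an event of probability $\ell^{-4s-2}$. In that case $\tilde g-\hat p_-\in\mathscr G_J$, where $J$ is a known function of $\hat p_+-\hat p_-$. Note that $J$ is independent of $f$ and is not affected by $w$.

Since $\chi_2\Gamma$ is bounded and $f\le\rho^{-1}$, the second half of $V$ yields $\tilde g$ on the end intervals with less Gaussian noise than an observation of intensity $f$. By adding independent noise we obtain exactly such an observation. On $[2,\ell-2]$ we use $Z$.

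Subtract $\hat p_-$ from these data. Apply a $\mathscr G_J$-valued estimator with maximum risk at most $R_J(f)+1$, chosen measurably in $f$, or the zero estimator if $\mathscr G_J$ is empty. Then add $\hat p_-$ back. On the two end intervals, replace the result by least-squares polynomials computed from $V$.

Both this estimator and $g$ lie within $C\ell^s\zeta$ of $\hat p_-$, where $\zeta-1$ is the size of the noise in the polynomial fits. This proves the last assertion of the lemma. It also shows that the exceptional event contributes $O(1)$ to the risk. Now (3.1) follows from (3.2). ∎

The second lemma is the source of the contradiction. It is akin to the characterizations of the normal law by constancy of regression (Kagan *et al*. 1973). A norm without a subscript is that of $L^2(\mathbb R)$. For each dyadic interval $I$, let $\omega_I$ be the rescaling to $I$ of one fixed smooth probability density supported in $(0,1)$.

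**Lemma 3.2.** *Let $P$ be a probability law on curves $g$ on the line with $|g^{(s)}|=1$ almost everywhere. Assume that the supremum of $|g|$ over each block has finite second moment. For $\theta\in C_c^\infty$, let $P_\theta$ have density proportional to $\exp(\int\theta g^{(s)})$ with respect to $P$. Fix $y$, and put $v_\theta=\operatorname{cov}_{P_\theta}\{g(y),g(\cdot)\}$. Then the following cannot both hold:*

(a) *$\|v_\theta\|\le1$ for all $\theta\in C_c^\infty$;*

(b) *$\|v_\theta\|=1$ for $\theta=t\omega_I$, all rational $t$ and all dyadic $I$.*

*Proof.* Suppose that both hold. Put $v=v_0$, $u=g^{(s)}$ and $\xi_x=u(x)-Eu(x)$, and let primes denote an independent copy. For a bounded positive random variable $F$, define the function
$$N(F)=\tfrac12E\big[FF'\{g(y)-g'(y)\}(g-g')\big].$$
This is $(EF)^2$ times the covariance function under the law weighted by $F$.

Almost every $x$ is a Lebesgue point of the map $x\mapsto u(x)\in L^2(P)$ and satisfies $u(x)=\pm1$ almost surely. We consider only such points. By Fatou's lemma, (a) extends to the weights $\exp\{\sum\theta_iu(x_i)\}$. Since $u(x)$ takes only two values, $1+t\xi_x$ is proportional to such a weight when $|t|\le\frac14$. Therefore
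$$\Big\|N\Big\{\prod_{i\le k}(1+t_i\xi_{x_i})\Big\}\Big\|\le(3/2)^{2k}\qquad(|t_i|\le\tfrac14).$$

The function inside the norm is quadratic in each $t_i$. Its coefficient of $t_1\cdots t_k$ is
$$T_k(x_1,\dots,x_k)=\tfrac12E\Big[\prod_{i\le k}(\xi_{x_i}+\xi'_{x_i})\{g(y)-g'(y)\}(g-g')\Big].$$
Taking symmetric differences at $t_i=\pm\frac14$ gives $\|T_k\|\le9^k$.

Let bars denote averaging of each argument against $\omega_I$. Then $N(e^{t\bar\xi})=\sum_kt^k\bar T_k/k!$, and the series converges in $L^2(\mathbb R)$. By (b), its squared norm is $(Ee^{t\bar\xi})^4$. Comparing the coefficients of $t$ and $t^2$, we obtain
$$\langle v,\bar T_1\rangle=0,\qquad \|\bar T_1\|^2+\langle v,\bar T_2\rangle=2E\bar\xi^2.$$

Let $I$ shrink to a point $x$ that is also a Lebesgue point of the bounded $L^2(\mathbb R)$-valued function $T_1$. Then $\bar T_1\to T_1(x)$ in norm. Also $\bar T_2\to T_2(x,x)$ pointwise with bounded norms, and hence weakly. So both identities hold with $T_1=T_1(x)$, $T_2=T_2(x,x)$ and $\xi=\xi_x$.

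Direct expansion gives
$$N(1+t\xi)=v+tT_1+t^2D,\qquad D=-\operatorname{cov}\{\xi,g(y)\}\operatorname{cov}\{\xi,g(\cdot)\}.$$
Since $\xi^2=E\xi^2-2\{Eu(x)\}\xi$, we also have $T_2=2(E\xi^2)v-2\{Eu(x)\}T_1+2D$. The two identities therefore become $\langle v,T_1\rangle=0$ and $\|T_1\|^2+2\langle v,D\rangle=0$. Consequently
$$1\ge\|N(1+t\xi)\|^2=1+2t^3\langle T_1,D\rangle+t^4\|D\|^2\qquad(|t|\le\tfrac14).$$
Adding the inequalities for $t$ and $-t$ shows that $D=0$.

As $D$ is continuous, we may evaluate it at $y$. This gives $v^{(s)}(x)=\operatorname{cov}\{u(x),g(y)\}=0$ for almost all $x$. Thus $v$ is a square-integrable polynomial, and so $v=0$. This contradicts (b) at $t=0$. ∎

## 4. Proof of Proposition 2.2

Suppose that $c\le c_*$. We shall construct a law $P$ of the kind excluded by Lemma 3.2. Let $f$, $b$ and $\mu$ be as in Lemma 3.1.

*Step 1: a least favourable prior.* The risk $r$ of a rule depends only on $u=g^{(s)}$. This function ranges over the weak* compact unit ball of $L^\infty$.

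For a clipped rule, $r$ is continuous in $u$. Indeed, the loss has bounded second moment, and the Kullback–Leibler divergence between the data under two curves is at most a multiple of their squared distance. The risk functions of clipped rules on $[0,N]$ form a convex set, and each has maximum at least $cN$. By the separation theorem there is a prior $\pi_N$ under which each has mean at least $cN$. The same then holds for unclipped rules.

Take a clipped rule on $[0,\ell]$. Tile $[0,N]$ with copies of it, and fit polynomials on the leftover unit intervals. Averaging over the $\ell$ positions of the tiling gives
$$\ell^{-1}\sum_{j=0}^{N-\ell}\int r\{u(j+\cdot)\}\,d\pi_N\ge cN-O(1).$$
Any subsequential limit $\pi$ of the randomly shifted priors is therefore stationary, and satisfies
$$\int r\,d\pi\ge c|B|\qquad\text{for every rule on every block }B.\tag{4.1}$$

*Step 2: the posterior on the line.* Draw $u$ from $\pi$, independently of $f$. Take two independent observations of the curve on the whole line: $Z^0$ with intensity $\rho$ and noise $W^0$, and $Z^1$ with intensity $f-\rho$. Let $\bar g$ be the least-squares fit from $\mathscr P$ to $Z^1$, computed separately on each interval $[j,j+1)$. Given $(u,f)$,
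$$\text{the variables }\sup_{[j,j+1)}|g-\bar g|\text{ are independent and uniformly sub-Gaussian.}\tag{4.2}$$

Fix the polynomial part of $g$ by requiring that $\bar g=0$ on $[0,1)$. This normalization does not involve $W^0$, so $g$ is independent of $W^0$. Functions of the normalized data define equivariant estimators: one subtracts the fit on $[0,1)$, applies the function, and adds the fit back.

Let $\mathscr X=\sigma(f,Z^0,Z^1)$. For blocks $B'\supset[0,1]$, let $\mathscr X_{B'}$ be generated by $f$ and the observations on $B'$. Write $P$ for the conditional law of $g$ given $\mathscr X$, with mean $m$ and covariance function $\Sigma$. Put $\phi(y)=\|\Sigma(y,\cdot)\|^2$.

Normalizing on another unit interval leaves $\mathscr X$ unchanged and alters $g$ by an $\mathscr X$-measurable polynomial. Hence $g-m$ and $\phi$ are stationary. By (4.2), local suprema of $|g|$ almost surely have all exponential moments under $P$.

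For any block $B$, Bayes' formula gives
$$P(dg)\propto\exp\Big(\int_Bg\,dZ^0-\tfrac12\rho\|g\|_B^2\Big)P^B(dg).$$
Here $P^B$ is the posterior given all data except $Z^0$ on $B$, and the integral is defined pathwise by parts. Thus adding $\psi\,dx$ to $dZ^0$, for $\psi\in L^2(B)$, tilts $P$ by $e^{\langle\psi,g\rangle}$. Given the other data, the law of $Z^0$ on $B$ is equivalent to that of its noise, so this shift preserves null sets. Therefore
$$\text{an almost sure property of }P\text{ holds almost surely for each fixed tilt of }P.\tag{4.3}$$

*Step 3: the value of further data.* Let $Z'$ be a further observation on a block $B$, with bounded intensity $f_2$ that is measurable with respect to some $\mathscr X_{B'}$. Put $m'=E(g\mid\mathscr X,Z')$. We claim that
$$E\|g-m\|_B^2=\mu|B|,\qquad E\|m'-m\|_B^2\le E\int_Bf_2.\tag{4.4}$$

Tile a long block with translates of $B$, and take a first observation of intensity $f$. On each tile, use the translated versions of $f_2$ and of $E(g\mid\mathscr X_{B'},Z')$. A bounded number of tiles at the ends can be treated by least squares. Apply (4.1), let the long block grow, and then let $B'\uparrow\mathbb R$. This gives
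$$E\|g-m'\|_B^2+E\int_Bf_2\ge\mu|B|.$$
By Pythagoras' theorem, (4.4) follows once we show that $E\|g-m\|_B^2\le\mu|B|$.

Take $B=[0,\ell]$, with $V$ and $\hat g$ as in Lemma 3.1 and $Z=Z^0+Z^1$. We include the auxiliary randomization in $V$. Comparing $V$ with an observation of $\bar g$ shows that the conditional mutual information satisfies
$$I(g;V\mid\mathscr X)\le C\log\ell.\tag{4.5}$$

Now let $Z'$ have constant intensity $t=\ell^{-3/4}$ on $B$. The information in a Gaussian observation of intensity $t$ is half the integral, over intensities in $[0,t]$, of the minimum mean squared error (Guo *et al*. 2005). That error decreases with the intensity. Hence, by (3.1),
$$tE\|g-m'\|_B^2\le2I(g;Z'\mid\mathscr X)\le2I(g;V\mid\mathscr X)+2I(g;Z'\mid\mathscr X,V)\le C\log\ell+t(\mu\ell+C).$$

The estimator $m'$ uses $Z^0$ and $Z'$ on $B$ only through their sum. Replace that sum by the $\mathscr X$-measurable process
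$$(1+t/\rho)^{1/2}(dZ^0-\rho\bar g\,dx)+(\rho+t)\bar g\,dx.$$
This has the correct noise level, and its drift is in error by $O(t)(g-\bar g)$. By Pinsker's inequality, the joint law of curve and data changes by $O(t\ell^{1/2})$ in total variation.

Project the estimator onto the ball of radius $(C\ell)^{1/2}$ about $\bar g$. By (4.2), this ball contains $g$ except with exponentially small probability. We obtain
$$E\|g-m\|_B^2\le\mu\ell+O(\ell^{3/4}\log\ell).$$
The left-hand side is proportional to $\ell$, and (4.4) follows.

*Step 4: the upper bound on $\phi$.* Let $H\in\mathscr X_{B'}$, let $I\subset B$ be an interval, and take $f_2=t1_H1_I$. Put
$$q=1_H\int_I\Sigma(y,\cdot)\{dZ'(y)-tm(y)\,dy\},\qquad \Phi=E\Big\{1_H\int_I\|\Sigma(y,\cdot)\|_B^2\,dy\Big\}.$$
As $t\to0$,
$$E\|m'-m\|_B^2\ge2E\langle q,g-m\rangle_B-E\|q\|_B^2=t\Phi+O(t^2).$$
By (4.4), $\Phi\le|I|\Pr(H)$. The events $H$ form an algebra that generates $\mathscr X$, and $\Sigma$ is continuous. Letting $B\uparrow\mathbb R$, we conclude that almost surely
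$$\phi(y)\le1\qquad\text{for all }y.\tag{4.6}$$

By (4.3) and continuity in $\psi$, (4.6) holds almost surely for all compactly supported tilts at once. From now on $B=[0,\ell]$, and $\Sigma_B$ is the covariance operator on $L^2(B)$. Under every tilt, its Hilbert–Schmidt norm is at most $\ell^{1/2}$. Integrating twice along the tilts $t\psi$ gives
$$\log E_P\,e^{\langle\psi,g-m\rangle}\le\tfrac12\ell^{1/2}\|\psi\|^2\qquad(\psi\in L^2(B)).\tag{4.7}$$

*Step 5: comparison with the local estimator.* Put $Q=\|m-g\|_B^2$, $\hat Q=\|\hat g-g\|_B^2$ and $d=\hat g-m$. Apply (4.4) with $Z'=V$. Together with (3.1), it gives
$$\mu\ell-C\log\ell\le E\hat Q\le\mu\ell+C.\tag{4.8}$$
It also shows that both $\hat g$ and $m$ are within $C\log\ell$ of $E(g\mid\mathscr X,V)$ in mean square. So $E\|d\|_B^2\le C\log\ell$.

By (4.7), each $\mathscr X$-measurable unit vector $\nu$ satisfies
$$E_P\exp\{\langle\nu,g-m\rangle^2/(4\ell^{1/2})\}\le2^{1/2}.$$
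The vector $d/\|d\|_B$ depends also on $V$. The entropy inequality $E_1F\le\mathrm{KL}(P_1\|P_0)+\log E_0e^F$, together with (4.5), therefore gives
$$E\langle d/\|d\|_B,g-m\rangle_B^2\le C\ell^{1/2}\log\ell.$$

Since $\hat Q-Q=\|d\|_B^2-2\langle d,g-m\rangle_B$, it follows that $E|\hat Q-Q|\le C\ell^{1/4}\log\ell$. The second moment of $\hat Q-Q$ grows at most polynomially in $\ell$. Interpolation and Hölder's inequality now give a fixed $p<\infty$ such that, for every random variable $\Lambda$,
$$|E(\hat Q-Q)(\Lambda-1)|\le C\ell^{1/3}(E|\Lambda-1|^p)^{1/p}.\tag{4.9}$$

*Step 6: equality in (4.6).* Let $t=\ell^{-7/8}$. Consider the rule on $B$ that replaces $Z^0$ by an observation $Z^-$ of intensity $\rho(1-t)^2$. It computes $\hat g$ with
$$(1-t)^{-1}dZ^-+t\rho\bar g\,dx=\rho\{g-t(g-\bar g)\}\,dx+\rho^{1/2}dW$$
in place of $dZ^0$. This rule is equivariant. Its mean squared error is $E(\hat Q\Lambda)$, where
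$$\Lambda=\exp(S-\tfrac12\|k\|^2),\qquad S=\int k\,dW^0,\qquad k=-t\rho^{1/2}(g-\bar g)1_B.$$
Its expected cost is at most $b\ell-\rho(2t-t^2)\ell+C\log\ell$. By (4.1) and (4.8),
$$E\hat Q(\Lambda-1)\ge2\rho t\ell\{1-o(1)\}.\tag{4.10}$$
By (4.2), every $L^p$ norm of $\Lambda-1$ is $O(t\ell^{1/2})$. So (4.9) allows us to replace $\hat Q$ by $Q$ in (4.10).

Condition on everything except $W^0$ on $B$. By Bayes' formula, $Q$ is a smooth function of that noise, with gradient $2\rho^{1/2}\Sigma_B(m-g)$. We use Gaussian integration by parts and the Gaussian Poincaré inequality, which bounds a variance by the mean squared norm of the gradient (Bogachev 1998, Chapter 5). The first gives
$$E(QS)=2\rho t\,E\langle\Sigma_B(g-m),g-\bar g\rangle_B=2\rho t\,E\operatorname{tr}\Sigma_B^2,$$
because $m-\bar g$ is $\mathscr X$-measurable. The second shows that the conditional variance of $Q$ has mean at most
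$$4\rho E\|\Sigma_B(m-g)\|_B^2=4\rho E\operatorname{tr}\Sigma_B^3\le4\rho\ell^{3/2}.$$

The variable $\Lambda-1-S$ has conditional mean zero and $L^2$ norm $O(t^2\ell)$. Hence
$$|EQ(\Lambda-1-S)|\le Ct^2\ell^{7/4}=o(t\ell).$$
Thus (4.10) implies that $E\operatorname{tr}\Sigma_B^2\ge\ell\{1-o(1)\}$. Since $\operatorname{tr}\Sigma_B^2\le\int_B\phi$, stationarity gives $E\int_0^1\phi\ge1$. In view of (4.6), there is a $y$ such that
$$\phi(y)=1\quad\text{almost surely}.\tag{4.11}$$

*Step 7: the prior sits on extreme curves.* We show that, almost surely, $|u|=1$ almost everywhere. Otherwise there is a $\gamma>0$ such that $\Omega=\{x:|u(x)|\le1-\gamma\}$ meets $[0,1]$ in a set of positive expected measure.

Divide $[2,\ell-2]$ into cells of width $a$, where $a^{-1}$ is an integer chosen so that
$$\Delta=\ell a^{2s}\asymp\log^2\ell.$$
Divide each cell into $2s+1$ equal parts. Call a cell *good* if $\Omega$ fills at least half of each part. By Lebesgue's density theorem, the expected proportion of good cells is bounded away from zero as $\ell\to\infty$.

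On a good cell $j$, let $w_j^{(s)}$ be a linear combination of the indicators of the intersections of $\Omega$ with the $2s+1$ parts. Choose the coefficients measurably, with largest modulus $\gamma$, subject to $2s$ linear conditions:

- the derivatives of $w_j$ of order less than $s$ vanish at both ends of the cell;
- $\int fw_jp=0$ for all $p\in\mathscr P$.

Then $|w_j|\le a^s$. Integrating $w_j^{(s)}$ by parts against a smooth bump, placed on the part with the largest coefficient, shows that $\|w_j\|^2\ge a^{2s+1}/C$. On the other cells put $w_j=0$.

Let $w=\sum\epsilon_jw_j$, with independent random signs. Then $g+w\in\mathscr G(B)$, and $\Delta/C\le E\|w\|^2\le\Delta$. Adding $fw\,dx$ to $dZ^0$ turns $Z^0+Z^1$ into an observation of $g+w$. Let $\hat g^\sharp$ and $m^\sharp$ be the values of $\hat g$ and $m$ at the shifted data. Lemma 3.1 gives
$$E\|\hat g^\sharp-g-w\|_B^2\le\mu\ell+C.\tag{4.12}$$

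Put $k_j=\rho^{-1/2}fw_j$. After averaging over the signs, the shifted data have likelihood ratio
$$\Lambda=\prod_j\cosh\Big(\int k_j\,dW^0\Big)\exp(-\tfrac12\|k_j\|^2).$$
The factors are conditionally independent with mean 1, and each differs from 1 by $O(a^{2s+1})$ in every $L^p$. By Burkholder's inequality, $\Lambda-1$ is $O\{\Delta(a/\ell)^{1/2}\}$ in every $L^p$. So the right-hand side of (4.9) is $o(\Delta)$.

Next we bound $E(Q\Lambda)=E\|m^\sharp-g\|_B^2$ from below. Let $g'$ be a fresh draw from $P$, and put
$$G=\langle fw,g'-m\rangle=\sum_j\epsilon_j\langle fw_j,g'-m\rangle.$$
On each cell, $g'-m$ is within $2a^s$ of a member of $\mathscr P$. The orthogonality conditions therefore bound each summand by $Ca^{2s+1}$. As a function of the signs, $G$ is thus sub-Gaussian with variance factor $C\ell a^{4s+1}$, which tends to zero.

With $E_P$ acting on $g'$, we have $E_PG=0$ and
$$m^\sharp-m=E_P\{(e^G/E_Pe^G-1)(g'-m)\}.$$
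The average of $e^G/E_Pe^G-1$ over the signs is $O(\ell a^{4s+1})$, uniformly in $g'$. This is because the linear term averages to zero and $E_Pe^G=1+E_P(e^G-1-G)\ge1$. By Jensen's inequality over the signs, and the Cauchy–Schwarz inequality,
$$E(Q\Lambda)\ge EQ-C\ell a^{4s+1}EQ\ge EQ-C\Delta^2a.$$
Combining this with (4.8) and (4.9) gives
$$E\|\hat g^\sharp-g\|_B^2=E(\hat Q\Lambda)\ge\mu\ell-o(\Delta).\tag{4.13}$$

Finally, condition on $g$, $f$ and the shifted data. The mean of $\epsilon_j$ is then the hyperbolic tangent of the integral of $k_j$ against the shifted noise. Its mean square is $O(a^{2s+1})$. Since $E\|\hat g^\sharp-g\|_B^2\le C\ell$ by (4.12),
$$|E\langle\hat g^\sharp-g,w\rangle|\le C(\ell a^{2s+1}\Delta)^{1/2}=C\Delta a^{1/2}.$$
This and (4.13) show that the left-hand side of (4.12) is at least $\mu\ell+\Delta/C-o(\Delta)$. That is impossible for large $\ell$.

*Step 8: conclusion.* By Step 7, almost surely $P$ is concentrated on curves with $|g^{(s)}|=1$ almost everywhere. For $\theta\in C_c^\infty$ we have $\int\theta g^{(s)}=\langle(-1)^s\theta^{(s)},g\rangle$. Thus Step 4 gives condition (a) of Lemma 3.2. Results (4.3) and (4.11) give the countably many equalities in condition (b). This contradicts the lemma, and proves the proposition. ∎

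## 5. Proof of Theorem 2.1

We may approximate $L$ by step functions, from below for (i) and from above for (ii), with an arbitrarily small effect on $A$. So assume that $L$ is a step function. Define $\lambda$ and $U$ by
$$\lambda n=\beta cU,\qquad U=A(\lambda\sigma^2)^\beta,$$
and put $\kappa=(1-\beta)\beta^\alpha c^{1+\alpha}$. Since $\beta/(1-\beta)=\alpha$,
$$(1-\beta)cU=\kappa A^{1+\alpha}(\sigma^2/n)^\alpha.\tag{5.1}$$

Under the rescaling (2.3), the density $p_n$ corresponds to the intensity
$$f=\tau nhp_n=\beta cAL^{-2/(4s+1)}p_n.$$
Recall that $c(\rho)$ is bounded above and below uniformly in $\rho$. We can therefore choose $\rho$, depending only on $s$, $\eta$ and $\max L/\min L$, so that $3\rho\le f\le(2\rho)^{-1}$.

*Proof of (i).* Given $\epsilon>0$, choose a block length $\ell$ that attains (2.1) to within $\epsilon$. Pack each step of $L$ with rescaled blocks of that length. On each block put a least favourable prior on $\mathscr G_0$ for its intensity $f$, independently across blocks. The resulting curves lie in $\mathscr C$, and the Bayes risk is a sum over blocks.

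The curves in $\mathscr G_0$ are uniformly Lipschitz, and the rescaled cells of $p_n$ have width tending to zero. Replacing the mean of each observation by the average of the curve over its cell therefore changes the law of a block's data by $o(1)$ in total variation. On the event in the definition of regularity, the modified data can be simulated from an observation of intensity $\{1+o(1)\}f$, which belongs to $\mathscr F$.

The loss is bounded, so each block contributes at least
$$L^2h^{2s+1}\Big\{(c-\epsilon)\ell-\int f-o(1)\Big\}.$$
Summing with the help of (2.4) gives
$$M_n\ge\{c-\epsilon-o(1)\}U-\lambda n.$$
Since $\lambda n=\beta cU$, result (i) follows from (5.1).

*Proof of (ii).* First we show that any clipped rule can be implemented in model (1.1). Divide its block into cells of width about $\tau^{1/2}$. To imitate an observation of intensity $f_i$, take in each cell the $s$-point Gauss quadrature formula for the measure $f_i\,dx$. At a node of weight $\varpi$, make $\lceil\varpi/\tau\rceil$ observations, and add noise to their mean so that its variance is exactly $\varpi^{-1}$.

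The quadrature formula is exact for products of two members of $\mathscr P$. The interpolating polynomial of these means therefore has standard Gaussian noise in $\mathscr P\subset L^2(f_i\,dx)$. Adding independent noise orthogonal to $\mathscr P$ produces exactly an observation of intensity $f_i$ of the piecewise polynomial interpolant of $g$.

That interpolant is within $O(\tau^{s/2})$ of $g$. The chain rule for divergences, applied over the two stages, and the moment bounds for clipped rules show that the risk changes by $o(1)$, uniformly in $g$. The number of observations is $\tau^{-1}\{\int(f_1+f_2)+o(1)\}$. We adjust $h$ by factors $1+o(1)$ so that blocks fit exactly.

By Proposition 2.2, there is a clipped rule with $\sup r\le c'|B|$ for some $c'<c$. Let $\mathscr I_1$ carry a small fraction $\epsilon$ of the integral $A$, and apply this rule there at price $\lambda$. By (2.4), uniformly over $\mathscr C$,
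$$E\Big\{\int_{\mathscr I_1}(\hat g-g)^2+\lambda n_1\Big\}\le\{c'\epsilon+o(1)\}U.\tag{5.2}$$
Also $n_1\le C\epsilon n$, and $n_1$ is known once the first stage is complete.

On $\mathscr I_2$ use a clipped version of the one-stage rule of Lemma 3.1, with a long block. Per unit length, its squared error $\mu'$ and expected cost $b'$ are bounded by numbers arbitrarily close to $\mu$ and $b$. Because $\mu+b=c$, we have $\mu b^\alpha\le\kappa$. So, for any $\epsilon'>0$, we can arrange that $\mu'b'^\alpha\le(1+\epsilon')\kappa$.

Choose the price on $\mathscr I_2$ so that the expected number of points there is $(1-1/\log n)(n-n_1)$. Draw the random intensities independently across blocks, before observing. By Hoeffding's inequality, they exceed the budget with probability smaller than any power of $n$. On that event, fit a single polynomial on $\mathscr I_2$ instead, which has bounded risk.

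By (2.4) and (5.1), the risk on $\mathscr I_2$, given the first stage, is at most $1+\epsilon'+o(1)$ times
$$\kappa\{(1-\epsilon)A\}^{1+\alpha}\Big(\frac{\sigma^2}{n-n_1}\Big)^\alpha=(1-\beta)cU(1-\epsilon)^{1+\alpha}(1-n_1/n)^{-\alpha}.$$
Since $(1-\beta)(1+\alpha)=1$ and $(1-\beta)\alpha=\beta$, the right-hand side is at most
$$\{(1-\beta)c-c\epsilon+C\epsilon^2\}U+\lambda n_1.$$
Adding (5.2), we obtain
$$M_n\le\{(1-\beta)c-(c-c')\epsilon+C\epsilon^2+C\epsilon'+o(1)\}U.$$
Choose $\epsilon$ small, and then make $\epsilon'$ and the error of the step approximation smaller still. By (5.1), this proves (ii) with $\delta=(c-c')\epsilon/(2c)$. ∎

## References

Bogachev, V.I. (1998) *Gaussian Measures*. Providence, RI: American Mathematical Society.

Bull, A.D. (2013) Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, **41**, 41–62.

Casella, G. and Strawderman, W.E. (1981) Estimating a bounded normal mean. *Ann. Statist.*, **9**, 870–878.

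Castro, R., Willett, R. and Nowak, R. (2005) Faster rates in regression via active learning. *Advances in Neural Information Processing Systems*, **18**.

Cheng, M.-Y., Hall, P. and Titterington, D.M. (1998) Optimal design for curve estimation by local linear smoothing. *Bernoulli*, **4**, 3–14.

Chernoff, H. (1953) Locally optimal designs for estimating parameters. *Ann. Math. Statist.*, **24**, 586–602.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Donoho, D.L. and Low, M.G. (1992) Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.*, **20**, 944–970.

Efromovich, S. (2008) Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.*, **35**, 266–285.

Fan, J. (1993) Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, **21**, 196–216.

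Golubev, G.K. (1992) Sequential design of an experiment for nonparametric estimation of smooth regression functions. *Problems Inform. Transmission*, **28**, no. 3.

Guo, D., Shamai, S. and Verdú, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973) *Characterization Problems in Mathematical Statistics*. New York: Wiley.

Kiefer, J. (1959) Optimum experimental designs (with discussion). *J. Roy. Statist. Soc. Ser. B*, **21**, 272–319.

Kiefer, J. and Wolfowitz, J. (1960) The equivalence of two extremum problems. *Canad. J. Math.*, **12**, 363–366.

Müller, H.-G. (1984) Optimal designs for nonparametric kernel regression. *Statist. Probab. Lett.*, **2**, 285–290.

Panknin, D., Müller, K.-R. and Nakajima, S. (2021) Optimal sampling density for nonparametric regression. arXiv:2105.11990.

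Tao, S. (2026) The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.
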